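\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\ts}{\widetilde{\sigma}}

\title{On the Second-Order Minimax Performance of Pilot-Based Allocations under Bounded Kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Rafi (2024) show that the feasible Neyman Allocation can be less precise than balanced randomization, and speculate that exponential regularization is an effective repair. We ask how much any repair can achieve. We measure regret by the proportional excess of asymptotic variance over the infeasible Neyman Allocation, and restrict outcomes only by a known kurtosis bound $\kappa\ge2$. With $m$ pilot units and $v=(\kappa-1)/m$, the minimax regret is
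\[
\tfrac14v-\tfrac14v^{3/2}+O(v^2)\qquad\text{as }v\to0,
\]
uniformly in $\kappa$. The lower bound comes from a closed-form inequality that holds at every pilot size, for every rule, even if the pilot is run sequentially. Both terms are attained by exponential regularization with exponent $2/(2+\sqrt v)$ and a floor of order $v^2$ on the assignment probabilities. For normal outcomes and a balanced pilot with $m\geq12$, this exponent has strictly smaller maximum regret than every additive regularization and every invariant pre-test, and neither of those can gain the second term. With a balanced pilot, the same exponent is second-order minimax for any fixed number of arms.
\end{abstract}

\noindent{\it JEL Classification:} C21, C44, C90

\noindent{\it Keywords:} Experiment design, Neyman Allocation, second-order minimaxity

\section{Introduction}

A pilot study can help a researcher decide how to split a main experiment between treatment and control. If the outcome standard deviations were known, the best split would be proportional to them \citep{neyman}. The feasible Neyman Allocation (FNA) substitutes pilot estimates into this formula. \citet{cairafi} show that the resulting noise is costly. With the pilot size held fixed, the FNA loses to balanced randomization when the two variances are close, the loss grows with kurtosis, and its worst case is unbounded. In this paper, we ask how much of that cost can be removed by a better rule.

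Cai and Rafi propose three candidates. The first tests for homoskedasticity before using the FNA. The second, additive regularization, averages the FNA with the balanced allocation. The third, exponential regularization, raises the ratio of pilot standard deviations to a power $\tau<1$. Their simulations favor the third. They leave open whether this ranking can be proved, how $\tau$ should be chosen, and whether some other use of the pilot would do much better. Robust variance estimators and sequential pilots are natural contenders.

We answer these questions in terms of maximum regret, where regret is the proportional excess variance over the infeasible Neyman Allocation. Suppose that both outcomes have kurtosis at most a known $\kappa\ge2$, let $m$ be the pilot size, and write $v=(\kappa-1)/m$. Our first result is a lower bound for every rule and every sequential pilot. It is an explicit ratio of gamma functions and is valid for all $m$. As $v\to0$, it gives
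\begin{equation}\label{eq:headline}
\frac v4\left(1-\sqrt v\right)+O(v^2).
\end{equation}
Our second result is that exponential regularization, with $\tau_*=2/(2+\sqrt v)$ and a floor of order $v^2$ on the assignment probabilities, attains \eqref{eq:headline} over the whole class. No symmetry, common shape or higher moment is assumed. The leading term is what the FNA already pays for normal outcomes with equal variances. Hence the fraction of this cost that can be removed in the worst case is $\sqrt v+O(v)$, and one of Cai and Rafi's proposals removes it.

Their other two proposals do not. For normal outcomes, we bound the maximum regret of every additive rule, and of every rule that uses an invariant test to choose between the FNA and balance. Both bounds equal $v/4+O(v^2)$. The second term in \eqref{eq:headline} is not negligible for small pilots. With normal outcomes and $m=20$, the maximum regret is $3.22\%$ for the FNA, at least $3.11\%$ for pre-testing, at least $2.81\%$ for additive regularization and $2.38\%$ at $\tau_*$. No location-invariant rule based on the same pilot gets below $2.04\%$.

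The effect of estimated variances on the Neyman Allocation has been studied since \citet{sukhatme} and \citet{evans}. \citet{hahn} and \citet{armstrong} treat efficiency in the limit where the pilot's error vanishes, so that regret is zero. Two recent papers are closest to ours. \citet{zhao} introduces the ratio criterion that we use, shows that balance is optimal without a pilot, and obtains rates for multi-stage designs, including under finite kurtosis. \citet{yamin} studies finite pilots with bounded outcomes and regret measured as a difference. His conditional minimax regret rule attains the minimax rate up to constants, and he extends the rule to a kurtosis bound. Rates cannot separate the three proposals above, because the difference between them is in the second term. To our knowledge, neither the sharp leading constant over the kurtosis class nor the second term was known. \citet{lin} compare the plug-in rule with uniform sampling exactly for normal arms, and \citet{dai} study fully adaptive designs.

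Our methods have classical sources. Conjugate Bayesian calculations for two-phase allocation go back to \citet{draper}. That suitable shrinkage improves an efficient estimator at second order, in the minimax sense, is the theme of \citet{levit} and \citet{bickel}, who work in parametric models. Our contribution is to turn the conjugate calculation into a finite-sample minimax bound, and to match it over a class in which the sample variance may have no third moment.

Section \ref{sec:frame} sets out the decision problem. Section \ref{sec:toy} derives the exponent in the normal model, and Section \ref{sec:theory} gives the general results. Section \ref{sec:compare} compares the three proposals, and Section \ref{sec:conc} concludes. Proofs not given in the text are in the appendix.

\section{Framework}\label{sec:frame}

Potential outcomes $(Y(0),Y(1))$ have distribution $F$ and standard deviations $\sigma_0,\sigma_1$.

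\begin{assumption}\label{as:kurt}
For a given $\kappa>1$, $F$ belongs to the class $\F_\kappa$ of distributions with
\[
0<\sigma_a<\infty,\qquad \E\left[(Y(a)-\E Y(a))^4\right]\le\kappa\sigma_a^4,\qquad a\in\{0,1\}.
\]
\end{assumption}

\begin{assumption}\label{as:pilot}
The pilot consists of $m$ units drawn independently from $F$. The arm of unit $i$ is a function of the assignments and observed outcomes of units $1,\dots,i-1$, and of a randomization device independent of all potential outcomes.
\end{assumption}

A \emph{rule} consists of such a pilot design and a main-wave treatment share $\tp\in[0,1]$, which may be any measurable function of the pilot data and the device. The pilot is \emph{balanced} if $m/2\ge2$ units are assigned to each arm in advance. In that case, $\ts_a^2$ denotes the unbiased sample variance in arm $a$.

The main wave is an independent sample. As it grows with $m$ fixed, the normalized difference-in-means estimator has a mixed normal limit \citep{cytrynbaum,cairafi}. Our criterion is the variance of that limit, $\E[\Sigma(\tp)]$, where
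\[
\Sigma(p)=\frac{\sigma_1^2}{p}+\frac{\sigma_0^2}{1-p},\qquad \Sigma(0)=\Sigma(1)=\infty.
\]
The minimum of $\Sigma$ is $(\sigma_1+\sigma_0)^2$, attained by the infeasible Neyman Allocation.

\begin{definition}
The regret of a rule and the minimax regret are
\[
R(\tp,F)=\frac{\E_F[\Sigma(\tp)]}{(\sigma_1+\sigma_0)^2}-1,\qquad R_m^*(\kappa)=\inf_{\text{rules}}\ \sup_{F\in\F_\kappa}R(\tp,F).
\]
\end{definition}

A regret of $3\%$ means that the main wave must be $3\%$ larger to match the infeasible design. When $\sigma_1=\sigma_0$, $1+R$ is Cai and Rafi's efficiency loss $\mathcal L^r$, the variance ratio against balance. We do not minimize the maximum of $\mathcal L^r$ itself, since balance solves that problem trivially.

Write $\eta=\log(\sigma_1/\sigma_0)$ and $\ell=\log(\tp/(1-\tp))$. Since $\Sigma(\tp)=\sigma_1^2+\sigma_0^2+2\sigma_1\sigma_0\cosh(\ell-\eta)$,
\begin{equation}\label{eq:cosh}
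R(\tp,F)=\frac{\E[\cosh(\ell-\eta)]-1}{1+\cosh\eta}.
\end{equation}
The following rules, all from \citet{cairafi}, use a balanced pilot. Let $X=\log(\ts_1/\ts_0)$.

\begin{itemize}
\item \textbf{Balanced allocation:} $\ell=0$. Its regret is $\tanh^2(\eta/2)$, with supremum $1$.
\item \textbf{FNA:} $\ell=X$.
\item \textbf{Pre-testing:} $\ell=X$ if a test of homoskedasticity rejects, and $\ell=0$ otherwise.
\item \textbf{Additive regularization:} for $\nu\ge0$, $\tp^{\rm add}_\nu=(\ts_1+\nu\ts_0)/((1+\nu)(\ts_1+\ts_0))$.
\item \textbf{Exponential regularization:} for $\tau\in[0,1]$, $\ell=\tau X$, that is, $\tp^{\exp}_\tau=\ts_1^\tau/(\ts_1^\tau+\ts_0^\tau)$.
\end{itemize}
Each rule is set to $1/2$ if a sample variance is zero. Throughout,
\[
v=\frac{\kappa-1}{m},\qquad \tau_*=\frac{2}{2+\sqrt v}.
\]
Note that $\tau\ge\tau_*$ if and only if $1-\tau\le\tau\sqrt v/2$.

\section{Toy Example}\label{sec:toy}

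We first derive $\tau_*$ in a model where everything is explicit. Let both outcomes be normal, so that $\kappa=3$ and $v=2/m$, and let the pilot be balanced with $m\ge6$. Then $X=\eta+\xi$, where $e^{2\xi}$ is a ratio of independent gamma variables with shape $\alpha_0=(m-2)/4$. In particular, $\xi$ is symmetric. With $s=\tau/2$,
\begin{equation}\label{eq:M}
M(\tau):=\E[e^{\tau\xi}]=\frac{\Gamma(\alpha_0+s)\Gamma(\alpha_0-s)}{\Gamma(\alpha_0)^2}=\prod_{j\ge0}\left(1-\frac{s^2}{(\alpha_0+j)^2}\right)^{-1}.
\end{equation}
The product shows that $M(\tau)-1\ge s^2/\alpha_0$ and that $M(\tau)-1=\tau^2/m+O(m^{-2})$. Following Cai and Rafi, we write $B_m=M(1)$.

\begin{proposition}\label{prop:toy}
For normal outcomes, a balanced pilot with $m\ge6$ and $\tau\in[\tau_*,1]$, the maximum regret of $\tp^{\exp}_\tau$ is attained at $\sigma_1=\sigma_0$. It equals
\[
\frac{M(\tau)-1}{2}=\frac{\tau^2v}{4}+O(v^2).
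\]
\end{proposition}

To see this, let $t=1-\tau$ and $M=M(\tau)$. By \eqref{eq:cosh} and the symmetry of $\xi$,
\begin{equation}\label{eq:toyrisk}
R(\tp^{\exp}_\tau,F)=\frac{M\cosh(t\eta)-1}{1+\cosh\eta}.
\end{equation}
Comparing power series gives
\begin{equation}\label{eq:series}
\cosh(tx)-1\le t^2(\cosh x-1)\qquad\text{for }t\in[0,1],\ x\in\mathbb R.
\end{equation}
Since $\tau\ge\tau_*$,
\[
2t^2\le\frac{4s^2}{m}=\frac{s^2}{\alpha_0+1/2}\le\frac{s^2}{\alpha_0+s^2}\le1-\frac1M.
\]
The numerator of \eqref{eq:toyrisk} is therefore at most
\[
(M-1)+Mt^2(\cosh\eta-1)\le\tfrac12(M-1)(1+\cosh\eta),
\]
with equality at $\eta=0$. This proves the proposition.

The mechanism is as follows. Shrinkage cuts the noise in $\ell$ by the factor $\tau$ and adds a bias $t\eta$. A given error in $\ell$ matters less as $|\eta|$ grows, because of the denominator in \eqref{eq:cosh}. Until $t$ reaches about $\sqrt v/2$, this discount pays for the bias at every $\eta$.

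\begin{remark}
The constant $1/2$ is sharp. Let $\tau=1-c\sqrt v$ with $c\geq0$ fixed. If $c<1/2$, the proposition gives maximum regret $(v/4)(1-2c\sqrt v)+O(v^2)$. For any $c$ and fixed $\eta$, \eqref{eq:toyrisk} gives
\[
\frac{4R}{v}\to\frac{1+c^2\eta^2}{\cosh^2(\eta/2)}.
\]
If $c>1/2$, this limit exceeds $1$ for small $\eta\ne0$. Too much shrinkage thus damages even the leading term.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

The toy example leaves open whether another rule does better, and whether the calculation survives without normality. We take these questions in turn.

\subsection{A Lower Bound for Every Rule}

\begin{definition}\label{def:gamma}
Let $\varepsilon$ be symmetric about zero, with $\varepsilon^2$ gamma distributed with shape $1/(\kappa-1)$ and mean $1$. Let $\mathcal G_\kappa$ consist of the distributions of $(\sigma_0\varepsilon_0,\sigma_1\varepsilon_1)$, where $\sigma_0,\sigma_1>0$ and $\varepsilon_0,\varepsilon_1$ are independent copies of $\varepsilon$. For $x>1$, let
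\[
g(x)=\frac{\Gamma(x-1/2)^2}{\Gamma(x)\Gamma(x-1)}.
\]
\end{definition}

The kurtosis of $\varepsilon$ is exactly $\kappa$, so $\mathcal G_\kappa\subset\F_\kappa$. For $\kappa=3$, $\varepsilon$ is standard normal.

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\kappa>1$ and $\alpha=1/(2v)$. Under Assumption \ref{as:pilot}, every rule satisfies, for every $\beta>1$,
\begin{equation}\label{eq:lower}
\sup_{F\in\mathcal G_\kappa}R(\tp,F)\ \ge\ \frac{g(\beta)}{1+g(\beta)}\left(\frac{1}{g(\alpha+\beta)}-1\right).
\end{equation}
With $\beta=1/(4\sqrt v)$, the right side is $\frac v4(1-\sqrt v)+O(v^2)$ as $v\to0$. With $\beta=1+\sqrt\alpha$, it tends to $1$ as $v\to\infty$.
\end{theorem}

The bound holds even if the researcher is told both means and the shape of both outcomes. No choice of variance estimator or pilot design can therefore avoid it. It depends on $m$ and $\kappa$ only through $v$. When the pilot is small relative to the kurtosis, no rule improves much on the maximum regret of balance.

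For a numerical example, take $\kappa=250$, which is within the range that Cai and Rafi report for changes in savings balances. Every rule then has maximum regret above $4\%$ at $m=1000$ (take $\beta=3/2$) and above $1\%$ at $m=5000$ (take $\beta=2$).

\subsection{Attaining the Bound}

Outside the normal model, a sample variance can be tiny with small but costly probability. We guard against this with a floor on the assignment probabilities. For $v\le1/2$, let
\begin{equation}\label{eq:rule}
\widehat p_\tau=(1-v^2)\,\tp^{\exp}_\tau+\frac{v^2}{2}.
\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $\kappa\ge2$, all balanced pilots with $v\le1/2$ and all $\tau\in[\tau_*,1]$,
\[
\sup_{F\in\F_\kappa}R(\widehat p_\tau,F)\le\frac{\tau^2v}{4}+Cv^2.
\]
\end{theorem}

The two arms may have different shapes, and they may be skewed or discrete. Since $\tau_*^2=1-\sqrt v+O(v)$, the two theorems match.

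\begin{corollary}\label{cor:main}
There is an absolute constant $C$ such that, for all $\kappa\ge2$ and even $m\ge4$ with $v\le1/2$,
\[
\frac v4-\frac{v^{3/2}}4-Cv^2\ \le\ R_m^*(\kappa)\ \le\ \sup_{F\in\F_\kappa}R(\widehat p_{\tau_*},F)\ \le\ \frac v4-\frac{v^{3/2}}4+Cv^2.
\]
\end{corollary}

In particular, running the pilot sequentially, or using more of its data than the two sample variances, can reduce the maximum regret by only $O(v^2)$.

\begin{remark}
The constant from our proof is large, so Theorem \ref{thm:upper} is informative only when $m/\kappa$ is large. The numerical statements in this paper rest instead on \eqref{eq:lower} and on the exact results for normal outcomes.
\end{remark}

\subsection{When is the regularized rule preferred?}

Cai and Rafi describe the FNA by the set $C_m$ of ratios $\sigma_1/\sigma_0$ at which it loses to balance. Their Proposition 4.5 states that, for sub-Gaussian outcomes, $C_m$ is an interval of length $O(m^{-1/2})$. That statement needs a further condition on the lower tail of $\ts_a$, as the next example shows.

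\begin{proposition}\label{prop:tobit}
Let $Y(0)=\max\{N,0\}$ with $N$ standard normal, and let $Y(1)$ be normal with any positive variance. For every balanced pilot, the FNA has $\E[\Sigma(\tp)]=\infty$. Thus $C_m=(0,\infty)$ for every $m$.
\end{proposition}

For the regularized rule, a conclusion of the intended kind holds uniformly and needs only four moments.

\begin{corollary}\label{cor:harm}
There are absolute constants $v_0>0$ and $C$ with the following property. If $\kappa\ge2$, the pilot is balanced and $v\le v_0$, then $\widehat p_{\tau_*}$ has strictly smaller asymptotic variance than the balanced allocation for every $F\in\F_\kappa$ with
\[
\left|\log(\sigma_1/\sigma_0)\right|>\sqrt v-\tfrac12v+Cv^{3/2}.
\]
\end{corollary}

\subsection{Several Treatment Arms}

Suppose that there are $K\ge2$ arms, each with kurtosis at most $\kappa$, and that the pilot assigns $m/K\ge2$ units to each arm in advance. For a vector of shares $p$, let $\Sigma(p)=\sum_a\sigma_a^2/p_a$. This is proportional to the total asymptotic variance of all pairwise differences in means. Regret is measured against its minimum, $(\sum_a\sigma_a)^2$. We keep $v=(\kappa-1)/m$, where $m$ is the total pilot size. The analog of \eqref{eq:rule} is
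\begin{equation}\label{eq:ruleK}
\widehat p_{\tau,a}=(1-v^2)\frac{\ts_a^\tau}{\sum_b\ts_b^\tau}+\frac{v^2}{K},
\end{equation}
with equal shares if some sample variance is zero.

\begin{theorem}\label{thm:K}
Fix $K$ and the pilot design above. For $\kappa\ge2$ and $v\le1/2$, the minimax regret and the maximum regret of \eqref{eq:ruleK} at $\tau=\tau_*$ both equal
\[
(K-1)\,\frac v4\left(1-\sqrt v\right)+O(v^2),
\]
where the implied constant depends only on $K$.
\end{theorem}

For a given total pilot size, the optimal exponent thus does not depend on the number of arms.

\section{Comparison of Solutions}\label{sec:compare}

We now return to two normal outcomes and a balanced pilot. All suprema in this section are over normal distributions. They are therefore also lower bounds for the suprema over $\F_3$.

\subsection{Testing for Homoskedasticity}

Call a possibly randomized test \emph{invariant} if it is unchanged when a constant is added to the outcomes of either arm, or when all outcomes are multiplied by the same positive constant. The Wald test used by Cai and Rafi is invariant, as is the $F$ test.

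\begin{proposition}\label{prop:test}
For normal outcomes and a balanced pilot with $m\ge6$, pre-testing with any invariant test, at any level, satisfies
\[
\sup_FR(\tp,F)\ge\frac{B_m-1}{B_m+1}=\frac v4+O(v^2).
\]
\end{proposition}

The proof exhibits a prior on $\eta$ under which the FNA and balance are exactly tied after every pilot. Choosing between them then achieves nothing on average.

\subsection{Additive Regularization}

\begin{proposition}\label{prop:add}
For normal outcomes, a balanced pilot with $m\ge8$ and any $\nu\ge0$,
\[
\sup_FR(\tp^{\rm add}_\nu,F)\ge\frac{B_m-1}{2}\cdot\frac{m-6}{m-4}=\frac v4+O(v^2).
\]
\end{proposition}

Near homoskedasticity, the additive rule acts like the exponential rule with $1-\tau\approx2\nu$, so it needs $\nu$ of order $\sqrt v$ to gain the second term. Under extreme heteroskedasticity its regret approaches $\nu$, so it can only afford $\nu$ of order $v$.

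\subsection{Ranking the Three Proposals}

\begin{corollary}\label{cor:rank}
For normal outcomes and every balanced pilot with $m\ge12$, $\tp^{\exp}_{\tau_*}$ has strictly smaller maximum regret than every additive rule and every invariant pre-testing rule.
\end{corollary}

This confirms Cai and Rafi's speculation for normal outcomes, in the sense of maximum regret. Table \ref{tab} evaluates the formulas at the two pilot sizes used in their simulations. Its last two rows use \eqref{eq:lower} with $\beta=2$, for which $g(\beta)=\pi/4$. A rule that is unchanged by shifts of either arm depends only on $m/2-1$ independent $N(0,\sigma_a^2)$ contrasts from each arm. For such rules, Theorem \ref{thm:lower} applies with $m-2$ in place of $m$. Within this class, $\tau_*$ achieves more than $70\%$ of the largest possible improvement over the FNA at both sizes.

\begin{table}[ht]
\centering
\caption{Maximum regret with normal outcomes, in percent.}\label{tab}
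\begin{tabular}{lrr}
\toprule
 & $m=20$ & $m=50$\\
\midrule
Balanced allocation & $100$ & $100$\\
FNA & $3.22$ & $1.10$\\
Any invariant pre-test & $\ge3.11$ & $\ge1.08$\\
Any additive regularization & $\ge2.81$ & $\ge1.05$\\
Exponential regularization at $\tau_*$ & $2.38$ & $0.91$\\
\midrule
Any location-invariant rule, balanced pilot & $\ge2.04$ & $\ge0.85$\\
Any rule, any sequential pilot & $\ge1.86$ & $\ge0.82$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

Under a known kurtosis bound, we have found the first two terms of the minimax regret of pilot-based allocation. Most of the cost that Cai and Rafi identify cannot be avoided by any rule that must perform well at every degree of heteroskedasticity. Up to $O(v^2)$, the avoidable part is removed by their exponential regularization with exponent $2/(2+\sqrt v)$ and a small floor. We have not determined the exact minimax regret for a fixed $v$. Nor do we know whether the second term can be attained without knowledge of $\kappa$.

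\appendix
\section{Proofs}

We prove both bounds for $K$ arms. The case $K=2$ gives Theorems \ref{thm:lower} and \ref{thm:upper} and Corollary \ref{cor:main}. The general case gives Theorem \ref{thm:K}. Constants $C$ and $O(\cdot)$ terms depend only on $K$. In bounds with remainder $Cv^2$ we may assume that $v$ is below a constant depending on $K$. Indeed, regret is nonnegative, and the regret of \eqref{eq:ruleK} is at most $K/v^2$, so enlarging $C$ covers the remaining values of $v\le1/2$.

\subsection{Proof of Theorem \ref{thm:lower} and the lower bound in Theorem \ref{thm:K}}

Let $\gamma=1/(\kappa-1)$ and $\alpha=\gamma m/K=1/(Kv)$. Take $Y(a)=\sigma_a\varepsilon_a$ as in Definition \ref{def:gamma}, and put $\lambda_a=\gamma/\sigma_a^2$. The density of $Y(a)$ is
\[
\lambda_a^\gamma\,|y|^{2\gamma-1}e^{-\lambda_ay^2}/\Gamma(\gamma).
\]
Give the $\lambda_a$ independent gamma priors with shape $\beta>1$ and rate $1$.

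Let $\mathcal D$ denote the pilot data and the randomization device. Let $N_a$ be the number of pilot units in arm $a$, and $T_a$ the sum of their squared outcomes. Under Assumption \ref{as:pilot}, the assignments contribute no factor involving the $\lambda_a$ to the likelihood. Given $\mathcal D$, the $\lambda_a$ are therefore independent gamma variables with shapes $x_a=\beta+\gamma N_a$ and rates $1+T_a$.

If $\lambda$ is gamma with shape $x>1$ and rate $r$, then $\E\lambda^{-1/2}=\sqrt r\,\Gamma(x-1/2)/\Gamma(x)$ and $\E\lambda^{-1}=r/(x-1)$. Hence
\[
(\E\sigma_a)^2=g(\beta)\,\E\sigma_a^2,\qquad \E[\sigma_a\mid\mathcal D]^2=g(x_a)\,\E[\sigma_a^2\mid\mathcal D].
\]
Since $\tp$ is a function of $\mathcal D$, the Cauchy--Schwarz inequality and posterior independence give
\begin{equation}\label{eq:post}
\E[\Sigma(\tp)\mid\mathcal D]\ge\Big(\sum_a\E[\sigma_a^2\mid\mathcal D]^{1/2}\Big)^2
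=\sum_a\E[\sigma_a^2\mid\mathcal D]+\sum_{a\ne b}\frac{\E[\sigma_a\sigma_b\mid\mathcal D]}{\sqrt{g(x_a)g(x_b)}}.
\end{equation}
Sums over $a\ne b$ run over ordered pairs.

We claim that each denominator is at most $g(\alpha+\beta)$. With equal arm sizes this is immediate, as $x_a=\alpha+\beta$. For a sequential pilot with $K=2$, we have $(x_0+x_1)/2=\alpha+\beta$. The claim then follows from the concavity of $\log g$. Indeed, the trigamma function $\psi'$ is convex, so
\[
(\log g)''(x)=2\psi'(x-1/2)-\psi'(x)-\psi'(x-1)\le0.
\]
Let $S=\E\sigma_a^2<\infty$. Taking expectations in \eqref{eq:post},
\[
\E[\Sigma(\tp)]\ge KS\left(1+\frac{(K-1)g(\beta)}{g(\alpha+\beta)}\right),\qquad\text{while}\qquad
\E\Big(\sum_a\sigma_a\Big)^2=KS\big(1+(K-1)g(\beta)\big).
\]
Let $\bar R$ be the maximum regret over the family. Then $\E_F[\Sigma(\tp)]\le(1+\bar R)(\sum_a\sigma_a)^2$ for each of its members. Integrating against the prior yields
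\begin{equation}\label{eq:lowerK}
\bar R\ge\frac{(K-1)g(\beta)}{1+(K-1)g(\beta)}\left(\frac1{g(\alpha+\beta)}-1\right).
\end{equation}
For $K=2$, this is \eqref{eq:lower}.

It remains to expand the bound. The quantity $-\log g(x)$ is a second difference of $\log\Gamma$ with step $1/2$, so it equals $\psi'(x')/4$ for some $x'\in(x-1,x)$. Thus $1/g(x)=1+1/(4x)+O(x^{-2})$ as $x\to\infty$. Take $\beta=1/(2K\sqrt v)$, so that $1/(4K\beta)=\beta/\alpha=\sqrt v/2$. The two factors in \eqref{eq:lowerK} are then
\[
\frac{K-1}{K}\left(1-\frac{\sqrt v}{2}+O(v)\right)\qquad\text{and}\qquad\frac{Kv}{4}\left(1-\frac{\sqrt v}{2}+O(v)\right).
\]
Their product is $(K-1)(v/4)(1-\sqrt v)+O(v^2)$.

Finally, $g(1+y)\sim\pi y$ as $y\downarrow0$. With $\beta=1+\sqrt\alpha$ and $\alpha\to0$, we get $g(\beta)\to0$ and $g(\beta)/g(\alpha+\beta)\to1$. The right side of \eqref{eq:lower} therefore tends to $1$. \qed

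\subsection{Two lemmas on the sample variance}

Let $Y_1,\dots,Y_k$, $k\ge2$, be i.i.d.\ with mean $0$, variance $1$ and fourth moment at most $\kappa$, where $\kappa\ge2$. Let $W$ be their unbiased sample variance and let $u=(\kappa-1)/k$. Note that $1/k\le u$.

\begin{lemma}\label{lem:tail}
$\mathbb P(W\le1/2)\le e^{-1/(60u)}$.
\end{lemma}

\begin{proof}
The kernel $U=(Y_1-Y_2)^2/2$ is nonnegative, with $\E U=1$ and $\E U^2\le(\kappa+3)/2$. Let $r=\lfloor k/2\rfloor$. As in \citet{hoeffding}, $W$ is the average, over all orderings of the sample, of the mean of the kernel over $r$ disjoint pairs. By Jensen's inequality and $e^{-y}\le1-y+y^2/2$ for $y\geq0$,
\[
\E e^{-xW}\le\big(\E e^{-xU/r}\big)^r\le\exp\left(-x+\frac{x^2(\kappa+3)}{4r}\right),\qquad x>0.
\]
Markov's inequality with $x=r/(\kappa+3)$ gives $\mathbb P(W\le1/2)\le\exp(-r/(4(\kappa+3)))$. Now use $r\ge k/3$ and $\kappa+3\le5(\kappa-1)$.
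\end{proof}

The next lemma replaces a two-sided moment expansion, which would need more than four moments, by a one-sided bound.

\begin{lemma}\label{lem:moment}
Suppose that $u\le1$. Let $h\in C^4[0,\infty)$ satisfy $h(1)=h'(1)=0$ and $|h''|,|h'''|,|h''''|\le H$.
\begin{enumerate}
\item[(i)] $|\E h(W)|\le3Hu$.
\item[(ii)] If also $h''(1)\ge0$ and $h''(w)\le h''(1)$ for all $w\ge1$, then
\[
\E h(W)\le\tfrac12h''(1)u+4Hu^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=1+L+D$, where
\[
L=\sum_{i=1}^k\zeta_i,\qquad\zeta_i=\frac{Y_i^2-1}{k},\qquad D=-\frac1{k(k-1)}\sum_{i\ne j}Y_iY_j.
\]
We have $\zeta_i\ge-1/k$, $\E\zeta_i^2\le u/k$, $\E[LD]=0$ and $\E D^2=2/(k(k-1))\le4u^2$. So $\E(W-1)^2\le5u$, and (i) follows from $|h(w)|\le H(w-1)^2/2$. We prove (ii) in three steps. The bound $\zeta_i\geq-1/k$ ensures that $h$ is only evaluated on $[0,\infty)$.

\emph{Step 1: removing $D$.} By Taylor's theorem,
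\[
\E h(W)\le\E h(1+L)-\E[Y_1Y_2h'(1+L)]+2Hu^2.
\]
Let $A=1+\sum_{i\ge3}\zeta_i$. Each of $h'(A+\zeta_1)$, $h'(A+\zeta_2)$ and $h'(A)$ omits $Y_1$ or $Y_2$, so its product with $Y_1Y_2$ has mean zero. In the middle term we may therefore replace $h'(1+L)$ by
\[
h'(A+\zeta_1+\zeta_2)-h'(A+\zeta_1)-h'(A+\zeta_2)+h'(A),
\]
which is at most $H|\zeta_1\zeta_2|$ in absolute value. The middle term is thus at most $H(\E|Y_1\zeta_1|)^2\le Hu/k\le Hu^2$.

\emph{Step 2: separating the summands.} Let $\varphi(x)=h(1+x)$. Taylor's formula in each of two variables gives
\begin{align*}
&\varphi(x+y)-\varphi(x)-\varphi(y)-x\varphi'(y)-y\varphi'(x)+xy\varphi''(0)\\
&\qquad=x^2y^2\int_0^1\!\!\int_0^1(1-r)(1-r')\,\varphi''''(rx+r'y)\,dr\,dr'\ \le\ \frac H4x^2y^2.
\end{align*}
Apply this with $x=\zeta_1+\dots+\zeta_j$ and $y=\zeta_{j+1}$. These are independent with mean zero, so the last three terms on the left have mean zero. Summing over $j=1,\dots,k-1$,
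\[
\E\varphi(L)\le k\,\E\varphi(\zeta_1)+\frac H4\sum_{j=1}^{k-1}j\,\frac{u^2}{k^2}\le k\,\E\varphi(\zeta_1)+\frac{Hu^2}{8}.
\]

\emph{Step 3: one summand.} For $x\ge0$, the hypothesis gives $\varphi(x)\le h''(1)x^2/2$. For $-1/k\le x<0$, Taylor's theorem gives $\varphi(x)\le(h''(1)/2+H/(6k))x^2$. Since $h''(1)\ge0$ and $k\,\E\zeta_1^2\le u$,
\[
k\,\E\varphi(\zeta_1)\le\tfrac12h''(1)u+\tfrac16Hu^2.
\]
The error terms add up to less than $4Hu^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and the upper bound in Theorem \ref{thm:K}}

Each arm has $k=m/K$ pilot units, so $u=Kv$. We may assume that $u\le1$. Put
\[
t=1-\tau,\qquad s=\tau/2,\qquad\omega=s^2u.
\]
From $\tau\in[\tau_*,1]$ and $v\le1/2$, we get $s\in[1/4,1/2]$, $t\le\sqrt v/2\le1/2$ and $t^2\le\tau^2v/4=\omega/K$. Let
\[
p_a=\frac{\sigma_a}{\sum_b\sigma_b},\qquad Q=\sum_ap_a^2,\qquad\eta_{ab}=\log\frac{\sigma_a}{\sigma_b},\qquad W_a=\frac{\ts_a^2}{\sigma_a^2}.
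\]
The $W_a$ are independent with mean $1$, and both lemmas apply to each of them.

\emph{Step 1: small sample variances.} Fix a smooth function $\chi:[0,\infty)\to[1/4,\infty)$ with $\chi(w)=w$ for $w\ge1/2$. Define auxiliary shares $q_a$, summing to one, proportional to $\sigma_a^\tau\chi(W_a)^s$. If all $W_a\ge1/2$, then $\widehat p_{\tau,a}\ge(1-v^2)q_a$ for all $a$. In every case, $\widehat p_{\tau,a}\ge v^2/K$. By Lemma \ref{lem:tail},
\begin{equation}\label{eq:floor}
1+R(\widehat p_\tau,F)\le\frac{J}{1-v^2}+\frac{K^2}{v^2}e^{-1/(60Kv)},\qquad\text{where }J=\frac{\E[\Sigma(q)]}{(\sum_a\sigma_a)^2}.
\end{equation}
The last term is $O(v^2)$. It suffices to show that $J\le1+\omega(K-1)/K+Cv^2$, since $\omega(K-1)/K=(K-1)\tau^2v/4$.

\emph{Step 2: reduction to pairs of arms.} Let
\[
h_\pm(w)=\chi(w)^{\pm s}-1\mp s(w-1),\qquad e_a^\pm=\E h_\pm(W_a).
\]
Then $\E\chi(W_a)^{\pm s}=1+e_a^\pm$. The derivatives of $h_\pm$ of orders $2$ to $4$ are bounded by an absolute constant, so $|e_a^\pm|\le Cu$ by Lemma \ref{lem:moment}(i). Next,
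\[
\Sigma(q)=\sum_a\sigma_a^2+\sum_{a\ne b}\sigma_a\sigma_b\,e^{t\eta_{ab}}\,\frac{\chi(W_b)^s}{\chi(W_a)^s}.
\]
Taking expectations and averaging the terms for $(a,b)$ and $(b,a)$, we find $J=Q+\sum_{a\ne b}p_ap_bI_{ab}$, where
\[
I_{ab}=\tfrac12e^{t\eta_{ab}}(1+e_a^-)(1+e_b^+)+\tfrac12e^{-t\eta_{ab}}(1+e_a^+)(1+e_b^-).
\]

\emph{Step 3: a bound for each pair.} We claim that
\begin{equation}\label{eq:pair}
p_ap_bI_{ab}\le(1+\omega)\,p_ap_b\cosh(t\eta_{ab})+Cv^2.
\end{equation}
Let $\rho=\tanh(t\eta_{ab})$, and for $z\in[-1,1]$ let $f_z=(1+z)h_-+(1-z)h_+$. Since $e^{\pm t\eta_{ab}}=(1\pm\rho)\cosh(t\eta_{ab})$,
\begin{equation}\label{eq:I}
\frac{I_{ab}}{\cosh(t\eta_{ab})}=1+\tfrac12\E f_\rho(W_a)+\tfrac12\E f_{-\rho}(W_b)+O(u^2).
\end{equation}
Also, $p_ap_b\le e^{-|\eta_{ab}|}$ and $t\le1/2$, so
\begin{equation}\label{eq:weight}
p_ap_b\cosh(t\eta_{ab})\le e^{-|\eta_{ab}|/2}\le1.
\end{equation}

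Suppose first that $|\rho|\le1/4$. For $w\ge1$,
\[
f_z''(w)=w^{s-2}\left[(1+z)s(1+s)w^{-2s}-(1-z)s(1-s)\right].
\]
For $z=\pm\rho$, we have $f_z''(1)=2s(s+z)\ge0$. The bracket is decreasing in $w$ and $0<w^{s-2}\le1$, so $f_z''(w)\le f_z''(1)$. Lemma \ref{lem:moment}(ii) now bounds \eqref{eq:I} by
\[
1+\tfrac12s(s+\rho)u+\tfrac12s(s-\rho)u+Cu^2=1+\omega+Cu^2.
\]
Together with \eqref{eq:weight}, this gives \eqref{eq:pair}.

Suppose instead that $|\rho|>1/4$. Then $t|\eta_{ab}|>1/4$, so $|\eta_{ab}|>1/(2\sqrt v)$. The left side of \eqref{eq:weight} is then at most $e^{-1/(4\sqrt v)}\le Cv$. As \eqref{eq:I} is at most $1+Cu$, we obtain \eqref{eq:pair} again.

\emph{Step 4: summing over pairs.} We use two identities:
\[
\sum_{a\ne b}p_ap_b=1-Q,\qquad\sum_{a\ne b}p_ap_b(\cosh\eta_{ab}-1)=\frac12\sum_{a,b}(p_a-p_b)^2=KQ-1.
\]
By \eqref{eq:pair} and \eqref{eq:series},
\begin{align*}
J&\le1+\omega(1-Q)+(1+\omega)t^2(KQ-1)+Cv^2\\
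&=1+\omega\frac{K-1}{K}+(KQ-1)\left[(1+\omega)t^2-\frac\omega K\right]+Cv^2.
\end{align*}
Here $0\le KQ-1\le K-1$, and the bracket is at most $\omega^2/K=O(v^2)$ because $t^2\le\omega/K$. Substituting into \eqref{eq:floor},
\[
R(\widehat p_\tau,F)\le(K-1)\frac{\tau^2v}{4}+Cv^2.
\]
At $\tau=\tau_*$, this matches the lower bound up to $O(v^2)$. \qed

\subsection{Proof of Proposition \ref{prop:tobit}}

Let $k=m/2$. Consider the event that the first $k-1$ control outcomes are zero and the last one equals some $y>0$. On this event, $\ts_0=y/\sqrt k$ and, almost surely, $\ts_1>0$. Hence $\Sigma(\tp)\ge\sigma_0^2\,\ts_1/\ts_0$. By independence,
\[
\E[\Sigma(\tp)]\ge\sigma_0^2\,\E[\ts_1]\,2^{-(k-1)}\sqrt k\int_0^\infty\frac{e^{-y^2/2}}{y\sqrt{2\pi}}\,dy=\infty.\eqno\qed
\]

\subsection{Proof of Corollary \ref{cor:harm}}

The regret of balance is $\tanh^2(\eta/2)$. If $\widehat p_{\tau_*}$ is not strictly better, Corollary \ref{cor:main} gives $\tanh^2(\eta/2)\le(v/4)(1-\sqrt v+Cv)$. For small $v$, take square roots and use $\operatorname{artanh}x=x+O(x^3)$. This yields $|\eta|\le\sqrt v-v/2+O(v^{3/2})$. \qed

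\subsection{Proof of Proposition \ref{prop:test}}

An invariant test depends on the pilot only through $X$ and the two vectors of standardized residuals. For normal outcomes, these vectors are independent of $X$, and their law is free of the parameters. The probability of rejection given $X$ is therefore a function $\phi(X)$ that does not depend on $\eta$. Write $R(\eta)$ for the regret. By \eqref{eq:cosh}, with $X=\eta+\xi$,
\[
(1+\cosh\eta)R(\eta)=\E\big[\phi(X)\cosh\xi+(1-\phi(X))\cosh\eta\big]-1.
\]
Now draw $\eta$ as an independent copy of $\xi$. Exchanging $\eta$ and $\xi$ leaves $X$ and their joint law unchanged. Hence
\[
\E[(1-\phi(X))\cosh\eta]=\E[(1-\phi(X))\cosh\xi],
\]
and so $\E[(1+\cosh\eta)R(\eta)]=\E\cosh\xi-1=B_m-1$. Since $\E[1+\cosh\eta]=B_m+1$, the bound follows. Its expansion follows from \eqref{eq:M}. \qed

\subsection{Proof of Proposition \ref{prop:add}}

Let $\bar R$ be the maximum regret. As $\eta\to\infty$, $\tp^{\rm add}_\nu\to1/(1+\nu)$ in probability and $\sigma_1^2/(\sigma_1+\sigma_0)^2\to1$. Fatou's lemma gives $\bar R\ge\nu$.

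At $\eta=0$, we have $e^\ell=(e^\xi+\nu)/(1+\nu e^\xi)$. With $z=\cosh\xi-1$,
\[
\cosh\ell-1=\frac{(1-\nu)^2z}{(1+\nu)^2+2\nu z}=z-\frac{2\nu(2z+z^2)}{(1+\nu)^2+2\nu z}\ge z-2\nu\sinh^2\xi.
\]
For $m\ge8$, $\E e^{2\xi}=\alpha_0/(\alpha_0-1)=1+4/(m-6)$, so $\E\sinh^2\xi=2/(m-6)$. By \eqref{eq:cosh},
\[
\bar R\ge\frac{B_m-1}{2}-\frac{2\nu}{m-6}\ge\frac{B_m-1}{2}-\frac{2\bar R}{m-6}.
\]
Rearranging gives the result. \qed

\subsection{Proof of Corollary \ref{cor:rank}}

Let $r=(B_m-1)/2>0$. By Proposition \ref{prop:toy} and \eqref{eq:series}, the maximum regret at $\tau_*$ is
\[
\frac{\E\cosh(\tau_*\xi)-1}{2}\le\tau_*^2\,r<\frac{r}{1+\sqrt{2/m}}.
\]
The lower bound in Proposition \ref{prop:add} is $r/(1+2/(m-6))$, and the one in Proposition \ref{prop:test} is $r/(1+r)$. Jensen's inequality gives $B_m^2\le\E e^{2\xi}=1+4/(m-6)$, so $r\le1/(m-6)$. Both lower bounds are therefore at least $r/(1+2/(m-6))$. For $m\ge12$, we have $(m-6)^2>2m$, that is, $2/(m-6)<\sqrt{2/m}$. \qed

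\end{document}
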